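# PRIM ANALYSIS AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bump hunting method PRIM searches a $d$-dimensional input space for boxes on which a response has a large mean. Polonik and Wang (2010) obtained the rate $(d^4/n)^{1/3}\log n$ for the distance between its outcome and a population counterpart. We show that the optimal rate is $d\,n^{-1/3}$. A variant of their algorithm, in which one jittering step may move all facets of the box, attains this rate up to a factor $(\log n)^{1/3}$ under weaker assumptions than they use. The factor disappears if the number of stationary boxes is at most exponential in $d$. Their unmodified algorithm attains $d(\log n/n)^{1/3}$ under a mean-square margin condition. A minimax lower bound shows that no estimator improves on $d\,n^{-1/3}$.

*AMS subject classifications.* Primary 62G20; secondary 62G05, 62C20.

*Key words and phrases.* Bump hunting, cube root asymptotics, growing dimension, jittering, minimax rate.

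## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) describes regions of large response by axis parallel boxes. Its large sample theory is due to Polonik and Wang (2010), henceforth PW. They introduced a local search step called jittering, and they derived rates of convergence in which the dimension may grow with the sample size. Later work has studied variants of the method, for instance in principal component coordinates (Díaz-Pachón, Dazard and Rao, 2014). We know of no improvement of PW's rates and of no lower bound. In this paper we

- remove a factor $d^{1/3}$ from the rate, under weaker assumptions, by widening the jittering step,
- show that ordinary jittering has the same improved rate under a mean-square margin condition, and
- prove that the resulting dependence on $d$ and $n$ is optimal.

The setting is the following. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ has distribution $F$ and density $f$ on $Q=[0,1]^d$, and $m(x)=E(Y\mid X=x)$. Put
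$$I(A)=\int_A m\,dF,\qquad ave(A)=\frac{I(A)}{F(A)},\qquad d_F(A,A')=F(A\,\triangle\,A').$$
The empirical versions are $F_n$, $I_n(A)=n^{-1}\sum_iY_i\mathbf 1\{X_i\in A\}$ and $ave_n$. For a fixed $\beta_0\in(0,1)$, PRIM looks for a box of mass $\beta_0$ with a large average, moving a fraction $\alpha=\alpha_n$ of the data at a time. Being a local search, it is compared with the class $\mathcal N$ of stationary boxes of the population problem (Section 3).

The main theorem of PW, their Theorem 5.2, concerns the outcome $\widehat B$ of peeling and jittering. Under their assumptions (A1)–(A6), $E|Y|^\gamma<\infty$ and $d\alpha\to0$, it gives
$$d_F(\widehat B,\mathcal N)=O_P(d\alpha)\qquad\text{provided}\qquad \Big(\frac{d\log(dn)}n\Big)^{\min\left(\frac13,\frac{\gamma-1}{\gamma+3}\right)}=o(\alpha).\tag{1.1}$$
Their Theorem 5.3 extends this to the union of boxes produced by covering. We show that the lower limit on $\alpha$ need not depend on $d$. With three moments, the results are as follows.

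| Procedure | Margin condition | Rate | Theorem |
|---|---|---|---|
| jittering | that of PW | $(d^4/n)^{1/3}\log n$ | PW |
| wide jittering, and covering | weaker than that of PW | $d(\log n/n)^{1/3}$ | 4.1(a), 4.3 |
| wide jittering, $\#\mathcal N\le e^{O(d)}$ | weaker than that of PW | $d\,n^{-1/3}$ | 4.1(b) |
| jittering | mean-square form | $d(\log n/n)^{1/3}$ | 4.2(a) |
| jittering, $\#\mathcal N\le n^{O(1)}$ | maximum form, boundary corrected | $d(\log n/n)^{1/3}+(d^4\log n/n)^{1/2}$ | 4.2(b) |
| any estimator | any of the above | at least $c\min(1,d\,n^{-1/3})$ | 5.1 |

Thus (1.1) gives consistency for $d=o((n/\log n)^{1/4})$, whereas the exact range, when the stationary box is unique, is $d=o(n^{1/3})$.

There are two limitations. An exhaustive wide jittering step takes time exponential in $d$. The results for ordinary jittering avoid this cost but need stronger assumptions, and we do not know whether ordinary jittering is optimal under PW's assumptions alone.

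Cube root rates for global optimizers go back to Kim and Pollard (1990) and, for minimum volume sets, Polonik (1997). Mukherjee, Banerjee and Ritov (2021) give upper and lower bounds for half-spaces in growing dimension. Reeve, Cannings and Samworth (2023) study minimax subgroup selection with a different target and loss.

Our proofs borrow from optimization theory. The passage from a nearly optimal box to a nearly stationary one is Ekeland's (1974) variational principle; see Azé and Corvellec (2004) for its link with error bounds, and Davis and Drusvyatskiy (2018) for related statistical guarantees on near-stationarity. For ordinary jittering we control the errors at all facets jointly in Euclidean norm. This parallels the uniform convergence of gradients of smooth losses in Mei, Bai and Montanari (2018) and Foster, Sekhari and Sridharan (2018).

Section 2 describes the algorithms and Section 3 their targets. Section 4 contains the upper bounds and Section 5 the lower bound. The empirical process estimates are proved in Section 6.

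## 2 The PRIM algorithm

Write a box as $B=\prod_{j=1}^d[\theta_{j1},1-\theta_{j2}]$. Its $2d$ facets are indexed by $e=(j,k)$, and $\theta_e=\theta_e(B)$ is the distance of facet $e$ from the corresponding side of $Q$. Fix $K\in\mathbb N$. An *input space* $S$ is $Q$ with at most $K-1$ boxes removed. The *mass* of $B$ is $F(B\mid S)$, and $d_S(B,B')=F((B\,\triangle\,B')\cap S)$.

Almost surely no two observations share a coordinate, so a moving facet passes observations one at a time. Like PW, we round $\alpha$ so that $n\alpha$ is an integer.

**Peeling.** Starting from $Q$, one repeatedly moves a facet inward past a fraction $\alpha$ of the remaining observations. The facet is chosen to maximize the empirical average of what is left. Peeling ends when the empirical mass reaches $\beta_0$, up to the size of one step.

**Jittering.** Let $S=Q$ and $e\ne e'$. The jitter $(e,e')$ moves $e'$ inward until $n\alpha$ observations are lost, and then moves $e$ outward until $n\alpha$ observations are gained. It is *available* if there are enough observations beyond $e$. Available jitters that increase $I_n$ are carried out until none is left.

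**Covering.** Put $\widehat S_1=Q$. Let $\widehat B_k$ be the box found in $\widehat S_k$, and put $\widehat S_{k+1}=\widehat S_k\setminus\widehat B_k$. For a threshold $\lambda$, the final region $\widehat R_\lambda$ is the union of those sets $\widehat B_k\cap\widehat S_k$, $k\le K$, whose empirical average exceeds $\lambda$.

### 2.1 Wide jittering

A jitter moves two facets by about $\alpha$ each. We allow a total displacement large enough to move all facets by about that much. Put
$$r=d\alpha .$$
Shorten the last peel so that the box contains $\lceil\beta_0nF_n(S)\rceil$ observations of $S$. Then, as long as possible, replace the current box $B$ by any box $B'$ with
$$F_n(B'\cap S)=F_n(B\cap S),\qquad F_n((B\,\triangle\,B')\cap S)\le r,\qquad I_n(B'\cap S)>I_n(B\cap S).\tag{2.1}$$

Both forms of jittering terminate, because the sample has finitely many subsets. Our results hold however the improving moves are chosen.

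## 3 PRIM outcomes

Consider the hyperplane at distance $t$ from side $e$ of $Q$, with the other $d-1$ coordinates restricted as in $B$. Let $F_e(t,B)$ and $I_e(t,B)$ be the integrals of $f\mathbf 1_S$ and $mf\mathbf 1_S$ over this slice, and put $ave_e(t,B)=I_e(t,B)/F_e(t,B)$.

The outer and inner boundary averages $A_e^+$ and $A_e^-$ are the limits of $ave_e(t,B)$ as $t\uparrow\theta_e$ and $t\downarrow\theta_e$. Each is regarded as defined if the limit exists and $F_e(t,B)$ stays bounded away from zero as the limit is taken. In particular, $A_e^+$ is undefined if $\theta_e=0$. Boxes at $d_S$-distance zero are identified and, following PW, represented by the smallest of them. Put
$$\Psi(B)=\max\big(\{0\}\cup\{A_e^+-A_{e'}^-:\ e\ne e',\ \text{both defined}\}\big).$$
This is the positive part of PW's function $\Psi$. The stationary boxes are
$$\mathcal N(S)=\{B:\ F(B\mid S)=\beta_0,\ \Psi(B)=0\},\qquad \mathcal N=\mathcal N(Q).$$

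**Lemma 3.1** *Suppose that $m$ and the one- and two-dimensional marginal densities of $X$ are bounded. Let $t\ge0$, and suppose that*
$$I(B'\cap S)\le I(B\cap S)+t\,d_S(B,B')$$
*for all boxes $B'$ of the same mass as $B$ in a $d_S$-neighborhood of $B$. Then $\Psi(B)\le2t$.*

**Proof.** Let $A_e^+$ and $A_{e'}^-$ be defined, with $e\neq e'$. Move $e$ outward by $h$. The part of $S$ that is added has $F$-measure $u$, and $u\asymp h$ as $h\to0$. Restore the mass by moving $e'$ inward, by $h'=O(h)$. The two moves overlap in a set of measure $O(hh')=o(u)$. Hence the new box satisfies $d_S(B,B')\le2u$ and
$$I(B'\cap S)-I(B\cap S)=u\,(A_e^+-A_{e'}^-+o(1)).$$
Let $h\to0$. □

The case $t=0$ shows that local maximizers of the average at mass $\beta_0$ are stationary.

**Remark.** The conclusion of PW excludes from $\mathcal N$ a class $m_{\ell oc}$, meant to consist of minima and saddle points. Its members have two facets at which the slice average increases outward at a linear rate. This class can contain strict local maximizers.

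To see this, take $d=2$, $F$ uniform, $\beta_0=1/4$, $B=[0,\frac12]^2$ and
$$m(x)=1+(x_1-\tfrac13)^2+(x_2-\tfrac13)^2+3(x_1-\tfrac14)(x_2-\tfrac14).$$
The slice averages are $(x_j-\frac13)^2$ plus a constant. So $B\in m_{\ell oc}$, and exchanging mass at a lower facet for mass at an upper facet loses to first order. For $[0,a]\times[0,b]$ with $ab=1/4$, the average is $p^2/3-17p/24$ plus a constant, where $p=a+b\ge1$. This has negative derivative at $p=1$, so $B$ is a strict local maximizer. We therefore work with $\mathcal N$, and treat local maximality directly in Theorem 4.1(c).

**Residuals.** Suppose that $S=Q$ and that the slice averages are continuous, and write $A_e=ave_e(\theta_e,B)$. Then $\Psi(B)=0$ means that, for some $\ell$, we have $A_e\ge\ell$ for all $e$, with equality if $\theta_e>0$. The usual residual for such complementarity conditions (see Pang, 1997) is
$$\varepsilon_e(\ell)=|\min(\theta_e,\,A_e-\ell)| .$$
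We put
$$\Psi_\infty(B)=\inf_\ell\max_e\varepsilon_e(\ell),\qquad \Psi_2(B)=\inf_\ell\Big(\frac1{2d}\sum_e\varepsilon_e(\ell)^2\Big)^{1/2}.$$
Clearly $\Psi_2\le\Psi_\infty$, and the choice $\ell=\min_eA_e$ gives $\Psi_\infty\le\Psi$.

## 4 Convergence results

The dimension and the distribution may depend on $n$. The constants $\beta_0,\gamma,K$, and $K_0\ge1$, $\epsilon_0,\delta_0>0$ below, do not. The letters $c,C$ denote positive constants independent of $n$ and $d$.

**Assumptions.**

**(B1)** $E(Y^2\mid X)\le K_0$, and $E|Y|^\gamma\le K_0$ for some $\gamma\in[2,3]$.

**(B2)** The one- and two-dimensional marginal densities of $X$ are at most $K_0$.

**(B3)** Every box $B$ whose mass $\beta$ satisfies $|\beta-\beta_0|\le\delta_0$ has
$$d_S(B,\mathcal N(S))\le K_0\,d\,\big(\Psi(B)+|\beta-\beta_0|\big).$$

The next three assumptions are needed only for some of the results, and only with $S=Q$.

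**(B4)** $F_e(t,B)\ge\epsilon_0$ for all $e$ and $t$ whenever $F(B)\ge\beta_0/2$.

**(B5)** $E(|Y|^3\mid X)\le K_0$, and $ave_e(\cdot,B)$ is $K_0$-Lipschitz whenever $F(B)\ge\beta_0/2$.

**(B6)$_p$** Assumption (B3) holds with $\Psi_p$ in place of $\Psi$. Here $p=2$ or $p=\infty$.

**Discussion of the assumptions.** Let $\rho_\infty(B,B')=\|\theta(B)-\theta(B')\|_\infty$, and let $\mathcal N_\beta$ denote the stationary boxes of mass $\beta$. For $S=Q$, PW assume the following.

- (A1): boxes in $\mathcal N_\beta$ lie within $\rho_\infty$-distance $C|\beta-\beta_0|/d$ of $\mathcal N$, for $\beta$ near $\beta_0$.
- (A2): $c\le F_e(t,B)\le C$ if $F(B)\ge\beta_0/2$.
- (A3), (A4): $m$ and the integrals of $f$ over slices of codimension two are bounded.
- (A5): the slice averages are piecewise Lipschitz.
- (A6): $\Psi(B)\ge c\,\rho_\infty(B,\mathcal N_{F(B)})$ if $F(B)$ is near $\beta_0$.

We have given (A1) in the direction used in their proof; its printed statement interchanges $\beta$ and $\beta_0$. Their proof also uses the conditional second moment bound in (B1), through their Proposition 6.1.

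Taking $B=Q$ in (A2) and (A4) gives (B2), and (A2) contains (B4). Since $d_F\le Cd\rho_\infty$, (A1) and (A6) give (B3). *Hence (B1)–(B4) follow from the conditions PW use.* No Lipschitz condition is needed for wide jittering.

Assumption (B6)$_\infty$ strengthens (B3) by discounting facets that have little room to move outward. At such facets a jitter may be unavailable, a case not treated in PW's proof.

Assumption (B6)$_2$ is stronger again, but its linearization follows from that of (A6) with no loss in $d$. Indeed, suppose that $I$ and $F$ are twice continuously differentiable in $\theta$ near an isolated stationary box in the interior of $Q$. The derivative $J$ of $\theta\mapsto(A_e)_e$ at that box is self-adjoint for the weights $F_e(\theta_e,B)\in[\epsilon_0,K_0]$, because $(-F_eJ_{ee'})$ is the Hessian of $I-\ell F$. If $v$ is an eigenvector of $J$ compressed to the mass preserving directions, then $Jv$ is a multiple of $v$ plus a constant vector. So (A6) bounds each eigenvalue away from zero, and this gives a lower bound in Euclidean norm. We do not use this local observation. Section 5 verifies (B6)$_2$ globally in a family of examples.

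### 4.1 Performance of peeling + wide jittering

For $L\geq 1$ put
$$\alpha_*=(L/n)^{(\gamma-1)/(2\gamma)}.$$
For $\gamma=3$ this is $(L/n)^{1/3}$.

**Theorem 4.1** *Assume (B1)–(B3) for $S=Q$. Let $\widehat B$ be an outcome of peeling + wide jittering, and suppose that $d\alpha\to0$.*

*(a) If $\alpha\ge\alpha_*$ with $L=\log n$, then*
$$d_F(\widehat B,\mathcal N)=O_P(d\alpha).\tag{4.1}$$

*(b) If also (B4) holds and $\log\#\mathcal N=O(d)$, then (4.1) holds for $\alpha\ge\alpha_*$ with $L=1$.*

*(c) In either case, suppose that $\alpha/\alpha_*\to\infty$ and that distinct members of $\mathcal N$ are more than $2d\alpha$ apart in $d_F$. Then, with probability tending to one, $\widehat B$ is within $d\alpha$ of a local maximizer of $ave$ among the boxes of mass $F(\widehat B)$.*

**Remark.** For $\gamma<3$ the exponent of $n$ improves too. For $\gamma=2$, part (a) gives $d(\log n/n)^{1/4}$, while (1.1) gives at best $d(d\log n/n)^{1/5}$.

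The proof does not try to show that $\Psi(\widehat B)$ is small. It finds a nearby box at which $\Psi$ is small. Put
$$\nu(A)=|(I_n-I)(A)|+|(F_n-F)(A)|,$$
and let $\eta_S(B)$ be twice the supremum of $\nu(A)$ over the sets $A=(B\setminus B')\cap S$ and $A=(B'\setminus B)\cap S$, where $B'$ is a box with $d_S(B,B')\le r$.

**Lemma 4.1** *Assume (B1)–(B3) for $S$. Let $\widehat B$ admit no move (2.1), and let its mass $\hat\beta$ satisfy $|\hat\beta-\beta_0|\le\delta_0$. Suppose that $r\le F(\widehat B\cap S)$, and that $\eta>0$ satisfies $\eta_S(\widehat B)\le\eta\le r/4$. Then every box $B$ of mass $\hat\beta$ with $d_S(B,\widehat B)\le r/2$ satisfies*
$$I(B\cap S)\le I(\widehat B\cap S)+2K_0\eta .\tag{4.2}$$
*Moreover,*
$$d_S(\widehat B,\mathcal N(S))\le r/2+10K_0^2\,\eta/\alpha+K_0d\,|\hat\beta-\beta_0| .\tag{4.3}$$

**Proof.** All sets in this proof are intersected with $S$. If $d_S(B',\widehat B)\le r$, then each of
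$$I_n(B')-I_n(\widehat B),\qquad F_n(B')-F_n(\widehat B),\qquad F_n(B'\,\triangle\,\widehat B)$$
is within $\eta$ of its population version.

Let $B$ be as stated. If $F_n(B)<F_n(\widehat B)$, enlarge $B$ one facet at a time until it has gained $F$-measure $\eta$ or equals $Q$. At that point it contains at least as many observations as $\widehat B$. If $F_n(B)>F_n(\widehat B)$, shrink it in the same way. In all cases we meet a box $B'$ with $F_n(B')=F_n(\widehat B)$ and $d_S(B,B')\le\eta$.

This box has $F_n(B'\,\triangle\,\widehat B)\le r/2+2\eta\le r$. Since no move (2.1) exists, $I_n(B')\le I_n(\widehat B)$, and so $I(B')\le I(\widehat B)+\eta$. As $|m|\le K_0$, (4.2) follows.

Now put $t=5K_0\eta/r$, and maximize $I(B)-t\,d_S(B,\widehat B)$ over the boxes of mass $\hat\beta$ with $d_S(B,\widehat B)\le r/2$. A maximizer $\widetilde B$ exists by continuity and compactness in $\theta$. Comparison with $\widehat B$ and (4.2) give $d_S(\widetilde B,\widehat B)\le2r/5$, so the distance constraint is inactive. By the triangle inequality and Lemma 3.1, $\Psi(\widetilde B)\le2t$. Applying (B3) to $\widetilde B$ gives (4.3). □

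**Proof of Theorem 4.1.** Note that $L/n\le\alpha_*^3\le\alpha^3$. The sets $B\cap S$, with both $B$ and $S$ varying, form a VC class of dimension $O(d)$. By the standard bound for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1),
$$\sup_{B,S}|(F_n-F)(B\cap S)|=O_P\big(\sqrt{d/n}\big)=o_P(\alpha).\tag{4.4}$$
Hence $|\hat\beta-\beta_0|=o_P(\alpha)$.

We apply Proposition 6.1 with $v=r$ and $M=n\alpha_*^2/L$, so that $M^{1-\gamma}=\alpha_*^2$. For $H=\kappa dL$ with $\kappa\ge1$, its bound is at most
$$C\big(\sqrt{\kappa\, r d\alpha_*^3}+\kappa d\alpha_*^2+\alpha_*^2\big)\le C\kappa\,r\alpha_* .\tag{4.5}$$

(a) The sets in the definition of $\eta_S(B)$ have measure at most $r$, and each is built from at most $K+1$ boxes. By Lemma 6.1(a) we may take $H=Cd\log n$. Thus
$$\sup_{B,S}\eta_S(B)=O_P(r\alpha_*),\tag{4.6}$$
and (4.3) gives (4.1).

(b) For $i\ge0$, let $\eta_i$ be the supremum of $\eta_Q(B)$ over the boxes with $F(B)\ge3\beta_0/4$ and $d_F(B,\mathcal N)\le2^ir$. For large $n$, all boxes $B,B'$ that enter $\eta_i$ have mass at least $\beta_0/2$ and lie within $2^{i+1}r$ of $\mathcal N$. By Lemma 6.1(c) and $\log\#\mathcal N=O(d)$, we may take $H=Cd(i+1)$. Then (4.5) gives $E\eta_i\le C(i+1)r\alpha_*$, so
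$$Z=1+\sum_{i\ge0}2^{-i/2}\frac{\eta_i}{r\alpha_*}=O_P(1).$$

Let $i\ge0$ be the least index with $d_F(\widehat B,\mathcal N)\le2^ir$, and put $\eta=Z2^{i/2}r\alpha_*$. Since $2^i\le2/r$, we have $\eta/r\le Z\sqrt{2\alpha}=o_P(1)$. So Lemma 4.1 applies with probability tending to one. If $i\ge1$, it gives
$$2^{i-1}\le\tfrac12+CZ\,2^{i/2}+o_P(1).$$
Hence $2^i=O_P(1)$, which is (4.1).

(c) In both cases Lemma 4.1 applies with $\eta=O_P(r\alpha_*)=o_P(r\alpha)$. The statements that follow hold with probability tending to one.

Write $\rho(B)=d_F(B,\widehat B)$. At most one member of $\mathcal N$ has $\rho\le r$. So for $s=r/16$ or for $s=3r/8$, all boxes with $s\le\rho\le s+r/16$ are at distance at least $r/8$ from $\mathcal N$. By (B3), those of mass $\hat\beta$ have $\Psi\ge\alpha/(9K_0)$.

Put $t=\alpha/(20K_0)$, and maximize $I(B)-t(\rho(B)-s)_+$ over the boxes of mass $\hat\beta$ with $\rho\le s+r/16$. Since $tr/16>2K_0\eta$, (4.2) shows that the maximizer has $\rho<s+r/16$. Lemma 3.1 then gives $\Psi\le\alpha/(10K_0)$, which forces $\rho<s$. The penalty vanishes near this box, so the box is a local maximizer of $ave$. □

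### 4.2 Performance of peeling + jittering

We now turn to the algorithm of PW without modification.

**Theorem 4.2** *Assume (B2), (B4) and (B5). Let $\widehat B$ be an outcome of peeling + jittering in $Q$, with $\alpha\ge(\log n/n)^{1/3}$ and $d\alpha\to0$.*

*(a) We have $\Psi_2(\widehat B)=O_P(\alpha)$. If (B6)$_2$ holds, then $d_F(\widehat B,\mathcal N)=O_P(d\alpha)$.*

*(b) If (B6)$_\infty$ holds, $\#\mathcal N\le n^{K_0}$ and also $\alpha\ge d(\log n/n)^{1/2}$, then $d_F(\widehat B,\mathcal N)=O_P(d\alpha)$.*

The source of the gain is the following. PW bound the sampling error at a single facet by a multiple of $(d\alpha\log n/n)^{1/2}$, uniformly over boxes. The sets removed at different facets are nearly disjoint. For $\alpha=(\log n/n)^{1/3}$, Proposition 6.2 uses this to bound the Euclidean norm of all $2d$ errors by the same quantity.

A *strip* is a set $\{x\in Q:x_j\in J\}$, where $J$ is an interval whose length we call the width. The corresponding *slab of $B$* is the part of the strip in which the other $d-1$ coordinates are restricted as in $B$.

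**Proof.** Put $w=3\alpha/\epsilon_0$. By (4.4) and the stopping rule of peeling, $F(\widehat B)=\beta_0+O_P(\alpha)$. Proposition 6.1, with $\gamma=3$, $M=1/\alpha$ and $H=Cd\log n$, shows that $\nu(b)=o_P(\alpha)$ uniformly over slabs of width at most $w$. By (B4), a slab of width $w$ of a box of mass at least $\beta_0/2$ has $F$-measure at least $3\alpha$. We may therefore assume that each such slab contains more than $n\alpha$ observations.

Let $b_e^-$ be the slab lost when facet $e$ of $\widehat B$ moves inward past $n\alpha$ observations. Choose $e_0$ to minimize $ave_n(b_e^-)$, call the minimum $\ell$, and put $B_0=\widehat B\setminus b_{e_0}^-$. If the jitter $(e,e_0)$ is available, let $b_e^+$ be the slab of $B_0$ that it adds. Otherwise, and for $e=e_0$, put $b_e^+=\emptyset$.

All these slabs have width at most $w$, and the jitter $(e,e_0)$ is available whenever $e\ne e_0$ and $\theta_e>w$. By the choice of $e_0$, and because no jitter improves $\widehat B$,
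$$ave_n(b_e^-)\ge\ell\ \text{ for all }e,\qquad ave_n(b_{e_0}^-)=\ell,\qquad ave_n(b_e^+)\le\ell\ \text{ if }b_e^+\ne\emptyset.\tag{4.7}$$

Let $A_e$ be the boundary averages of $\widehat B$. By (B2) and (B5), a slab $b$ of $\widehat B$ that adjoins facet $e$ and has width at most $w$ satisfies $|I(b)-A_eF(b)|\le C\alpha^2$. The same holds for $b_e^+$, which differs from such a slab by a set of measure at most $K_0w^2$. For nonempty $b=b_e^\pm$ we have $F_n(b)=\alpha$, and therefore
$$|ave_n(b)-A_e|\le C\alpha+C\nu(b)/\alpha .\tag{4.8}$$

Together, (4.7) and (4.8) bound $A_e-\ell$ from below for every $e$, and from above whenever $\theta_e>w$. Hence
$$\varepsilon_e(\ell)\le C\alpha+C\,\frac{\nu(b_e^-)+\nu(b_e^+)}{\alpha}\qquad\text{for all }e.\tag{4.9}$$

(a) Apply Proposition 6.2(a) to the slabs $b_e^-$ of $\widehat B$ and to the slabs $b_e^+$ of $B_0$. Then (4.9) gives $\sum_e\varepsilon_e(\ell)^2=O_P(d\alpha^2)$, and both assertions follow.

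(b) Let $B^*\in\mathcal N$ attain $D=d_F(\widehat B,\mathcal N)$. By Lemma 6.1(b), $\theta(\widehat B)$ and $\theta(B_0)$ are within $\ell_1$-distance $C(D+\alpha)$ of $\theta(B^*)$. Proposition 6.2(b), (4.9) and (B6)$_\infty$ give
$$D\le O_P(1)\Big(d\alpha+\sqrt{d\alpha(D+\alpha)}\Big).$$
It follows that $D=O_P(d\alpha)$. □

### 4.3 Performance of covering

Call $B_1^*,B_2^*,\dots$ a *population sequence* if $B_k^*\in\mathcal N(S_k^*)$ for each $k$, where $S_k^*=Q\setminus\bigcup_{i<k}B_i^*$. Its region $R_\lambda^*$ is the union of those sets $B_k^*\cap S_k^*$, $k\le K$, whose average exceeds $\lambda$.

**(B7)** There is a sequence $\delta_n$ with $\delta_n/(d\alpha)\to\infty$ and the following property. Let $k\le K$, let $S_k^*$ arise from a population sequence of length $k-1$, and let $S$ be $Q$ with $k-1$ boxes removed, where $d_F(S,S_k^*)\le\delta_n$. Then

1. (B3) holds for $S$;
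2. for each $B\in\mathcal N(S)$ there is a $B^*\in\mathcal N(S_k^*)$ with $d_F(B\cap S,B^*\cap S_k^*)\le K_0\,d_F(S,S_k^*)$;
3. $|ave(B^*\cap S_k^*)-\lambda|\ge\delta_n$ for all $B^*\in\mathcal N(S_k^*)$.

The first two conditions correspond to the uniformity assumption and to (A7) in PW's Theorem 5.3. The third is not stated there. Some such separation is needed, since a box whose average equals $\lambda$ may be kept or dropped by chance.

**Theorem 4.3** *Assume (B1), (B2) and (B7). Let $\alpha\ge(\log n/n)^{(\gamma-1)/(2\gamma)}$ and $d\alpha\to0$, and let $\widehat R_\lambda$ be obtained by covering with peeling + wide jittering. Then there is a population sequence, possibly depending on the data, such that*
$$d_F(\widehat R_\lambda,R_\lambda^*)=O_P(d\alpha).$$
*For $\gamma=3$ this gives the rate $d(\log n/n)^{1/3}$.*

**Proof.** Suppose that $d_F(\widehat S_k,S_k^*)=O_P(r)$, as is the case for $k=1$. Since $F(S_k^*)=(1-\beta_0)^{k-1}$, with probability tending to one $F(\widehat S_k)\ge c$ and (B7) applies to $\widehat S_k$. The bounds (4.4) and (4.6) are uniform in $S$, so Lemma 4.1 gives $d_{\widehat S_k}(\widehat B_k,\mathcal N(\widehat S_k))=O_P(r)$. By the second part of (B7), some $B_k^*\in\mathcal N(S_k^*)$ satisfies
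$$d_F(\widehat B_k\cap\widehat S_k,\ B_k^*\cap S_k^*)=O_P(r).\tag{4.10}$$
This implies $d_F(\widehat S_{k+1},S_{k+1}^*)=O_P(r)$. By induction, (4.10) holds for all $k\le K$.

Proposition 6.1 with $v=1$, $H=Cd\log n$ and $M$ as in (4.5) gives $\sup_{B,S}\nu(B\cap S)=O_P(r)$. Hence
$$ave_n(\widehat B_k\cap\widehat S_k)-ave(B_k^*\cap S_k^*)=O_P(r).$$
By the third part of (B7), the same indices $k$ enter $\widehat R_\lambda$ and $R_\lambda^*$ with probability tending to one. Summing (4.10) over these indices completes the proof. □

## 5 A lower bound

**Theorem 5.1** *Let $0<\beta_0<1$. There are $c>0$ and $d_0$ such that, for all $d\ge d_0$ and $n\ge1$, there are finite families of distributions $\mathcal P_{\rm I}$ and $\mathcal P_{\rm II}$ with the following properties.*

*(i) In both families $X$ is uniform, $0\le m\le1$, the error $Y-m(X)$ is standard normal and independent of $X$, and $\mathcal N$ consists of a single box $B_P^*$.*

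*(ii) The family $\mathcal P_{\rm I}$ satisfies (B1)–(B5) and (B6)$_2$. The family $\mathcal P_{\rm II}$ satisfies (A1)–(A6), with (A1) in both directions and with one jump per coordinate in (A5). All constants depend only on $\beta_0$.*

*(iii) For either family and every estimator $\widehat A\subset Q$,*
$$\max_P\ P\Big(d_F(\widehat A,B_P^*)\ge c\min\big(1,\ d\,n^{-1/3}\big)\Big)\ge c .$$

**Proof.** *Construction.* For $\mathcal P_{\rm I}$ put $\zeta=0$ and $s=d^{-1/2}$. For $\mathcal P_{\rm II}$ put $\zeta=1/4$ and $s=4\log(2/\beta_0)/d$. Let $\Gamma=\zeta+s$. For large $d_0$, both choices satisfy
$$s\le\beta_0/64,\qquad ds\ge4\log(2/\beta_0),\qquad ds\Gamma\le C .$$
Put $\tau=1-\beta_0^{1/d}$, so that $c/d\le\tau\le s/4$. Let $h=\min(\tau,n^{-1/3})$ and $\psi(x)=\frac12(h-|x-\tau|)_+$.

Let $\omega\in\{-1,1\}^d$ satisfy $\omega_{2i}=-\omega_{2i-1}$, with $\omega_d=1$ if $d$ is odd. This leaves $p=\lfloor d/2\rfloor$ free signs. Define
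$$m_\omega(x)=\prod_{j=1}^dg_j(x_j),\qquad g_j(x)=\begin{cases}1-\zeta-(s-x)+\omega_j\psi(x),&x<s,\\ 1,&x\ge s.\end{cases}$$
Each $g_j$ is nondecreasing, takes values in $[1-\Gamma,1]$, and has slope between $1/2$ and $3/2$ on $[0,s)$.

Consider $B=\prod_j[a_j,b_j]$ with $F(B)\ge\beta_0/2$. Let $\bar g_j$ be the mean of $g_j$ over $[a_j,b_j]$, and put $\mu=\prod_j\bar g_j$. Since $b_j-a_j\ge\beta_0/2$,
$$1-2s\Gamma/\beta_0\le\bar g_j\le1,\qquad c\le\mu\le1 .\tag{5.1}$$
The average over the slice $x_j=x$ is $\mu\,g_j(x)/\bar g_j$. This gives all assumptions in (ii) except (A1) and the margin conditions.

*Stationary boxes.* For $0\le a<s$, let $R_j(a)$ be $g_j(a)$ divided by the mean of $g_j$ over $[a,1]$. Then $1-\Gamma\le R_j\le1$ and, almost everywhere,
$$(\log R_j)'=\frac{g_j'}{g_j}-\frac{1-R_j}{1-a}\in[\tfrac16,3].$$
So $R_j$ is increasing and bi-Lipschitz. For $z\in\mathbb R$ put
$$\phi_j(z)=\sup\{a\in[0,s):R_j(a)\le z\},\qquad B(z)=\prod_j[\phi_j(z),1],$$
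with $\sup\emptyset=0$. The functions $\phi_j$ are nondecreasing and $C$-Lipschitz.

As $z$ runs through $[0,1]$, the boxes $B(z)$ decrease continuously from $Q$ to a box of mass $(1-s)^d\le\beta_0/2$. Write $B_\beta$ for the one of mass $\beta\geq\beta_0/2$. At $B(z)$, $z\in[0,1]$, all inner boundary averages are at least $\mu z$, and all outer ones that are defined are at most $\mu z$. Hence $\Psi(B_\beta)=0$.

*An error bound.* Let $F(B)\ge\beta_0/2$ and $\ell\in\mathbb R$. For each $e$, let $A_e$ lie between the one-sided boundary averages, with $A_e=A_e^-$ if $\theta_e=0$. Put $\varepsilon_e=|\min(\theta_e,A_e-\ell)|$, $\bar\varepsilon_j=\varepsilon_{j1}+\varepsilon_{j2}$ and $z=\ell/\mu$. We claim that, for a small constant $c_0$,
$$\max_e\varepsilon_e\le c_0\Gamma\quad\Longrightarrow\quad |a_j-\phi_j(z)|+(1-b_j)\le C\bar\varepsilon_j\ \text{ for all }j.\tag{5.2}$$

By (5.1), $|\min(\theta_e,A_e/\mu-z)|\le C\varepsilon_e$. Since $\sum_ja_j\le\log(2/\beta_0)$, some $j$ has $a_j\le s/2$. For this $j$ we have $g_j(a_j)\le1-\Gamma/4$, and so $A_{j1}/\mu\le1-\Gamma/8$. Hence $z\le1-\Gamma/16$ if $c_0$ is small.

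Every upper facet, and every lower facet with $a_j>s$, has $A_e/\mu\ge1$. These facets must therefore have $\theta_e\le C\varepsilon_e$. In particular $1-b_j\le C\bar\varepsilon_j$, so replacing $b_j$ by $1$ changes $\bar g_j$ by at most $C\bar\varepsilon_j$.

If $a_j<s$, it follows that $R_j(a_j)\ge z-C\bar\varepsilon_j$, and so $a_j\ge\phi_j(z)-C\bar\varepsilon_j$. If $a_j\ge s$, the last inequality is trivial.

For the reverse inequality we may assume $a_j>C\bar\varepsilon_j$. Then $a_j\le s$ and $A_{j1}/\mu\le z+C\bar\varepsilon_j$. Thus $R_j(a_j-)\le z+C\bar\varepsilon_j$, and so $a_j\le\phi_j(z)+C\bar\varepsilon_j$. This proves (5.2).

*Margin conditions.* Take $\ell=\min_eA_e^-$, and $A_e=\max(A_e^+,\ell)$ when $\theta_e>0$. Because $A_e^+\le A_e^-$, this choice is admissible and gives $\varepsilon_e\le\Psi(B)$ for all $e$. By (5.2), $B_\beta$ is the only stationary box of mass $\beta$. This completes (i).

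Consider $\mathcal P_{\rm I}$. Fix any $\ell$, and let $\sigma$ be the root mean square of the $\varepsilon_e(\ell)$. If $\max_e\varepsilon_e>c_0d^{-1/2}$, then $d\sigma\ge c_0/\sqrt2$, while $d_F\le1$. Otherwise (5.2) gives $d_F(B,B(z))\le Cd\sigma$, and nestedness gives
$$d_F(B(z),B_{\beta_0})=|F(B(z))-\beta_0|\le Cd\sigma+|F(B)-\beta_0| .$$
In either case $d_F(B,B_{\beta_0})\le Cd\sigma+|F(B)-\beta_0|$. This proves (B6)$_2$, and hence (B3).

Consider $\mathcal P_{\rm II}$. Here $(1-s)^d\ge c$. Also, $\phi_j$ depends only on $\omega_j$, and each sign occurs at least $d/3$ times. Therefore
$$\rho_\infty(B(z),B(z'))\le\frac Cd\,|F(B(z))-F(B(z'))| .\tag{5.3}$$
This gives (A1) in both directions. If $\Psi(B)\le c_0\Gamma$, then (5.2) gives $\rho_\infty(B,B(z))\le C\Psi(B)$, and hence $|F(B)-F(B(z))|\le Cd\Psi(B)$. By (5.3), $\rho_\infty(B,B_{F(B)})\le C\Psi(B)$. If $\Psi(B)>c_0\Gamma\ge c_0/4$, the same bound is trivial. This proves (A6).

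*Separation and testing.* Write $B_\omega^*$ for the stationary box under $m_\omega$. Its lower endpoints take values $a_+$ and $a_-$ according to the sign of $\omega_j$. These values do not depend on $\omega$, because the number of positive signs is fixed. By the mass constraint, $\tau$ lies between them.

Write $R_\pm$ for the two versions of $R_j$. At $\tau$ their numerators differ by $h$ and their denominators by at most $h^2$. So $R_+(\tau)-R_-(\tau)\ge h/2$ for large $d_0$. If $|a_+-a_-|<h$, both endpoints lie in $(0,s)$, so $R_+(a_+)=R_-(a_-)$. The Lipschitz property then gives $h/2\le C|a_+-a_-|$. Thus $|a_+-a_-|\ge ch$ in all cases. By Lemma 6.1(b),
$$d_F(B_\omega^*,B_{\omega'}^*)\ge ch\,\mathrm{Ham}(\omega,\omega'),\tag{5.4}$$
where $\mathrm{Ham}$ counts the free signs that differ.

If $\mathrm{Ham}(\omega,\omega')=1$, then $|m_\omega-m_{\omega'}|\le2\psi(x_{2i-1})+2\psi(x_{2i})$ for some $i$. The Kullback–Leibler divergence between the laws of the two samples is therefore
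$$\frac n2\int(m_\omega-m_{\omega'})^2\le\frac43nh^3\le\frac43 .$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring laws have divergence at most $\kappa$, then every estimator $\hat\omega$ has $\max_\omega E_\omega\mathrm{Ham}(\hat\omega,\omega)\ge pe^{-\kappa}/4$. Since $\mathrm{Ham}\le p$, some $\omega$ has $P_\omega(\mathrm{Ham}(\hat\omega,\omega)\ge cd)\ge c$.

Let $\hat\omega$ minimize $d_F(\widehat A,B_\omega^*)$. Then $d_F(\widehat A,B_\omega^*)\ge\frac12d_F(B_{\hat\omega}^*,B_\omega^*)$. Now (iii) follows from (5.4) and $dh\ge c\min(1,dn^{-1/3})$. □

## 6 Appendix

Assumption (B2) holds throughout this section. A *bracket of size $u$* is the collection of all sets between two sets $\underline A\subset\overline A$ with $F(\overline A\setminus\underline A)\le u$.

**Lemma 6.1** *(a) For $0<u\le1$, the class of boxes is covered by $(Cd/u)^{2d}$ brackets of size $u$.*

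*Suppose further that (B4) holds and that $B^*$ is a box with $F(B^*)=\beta_0$.*

*(b) If $F(B)\ge\beta_0/2$, then $\|\theta(B)-\theta(B^*)\|_1\le C\,d_F(B,B^*)$.*

*(c) For $0<u\le R$, the boxes with $F(B)\ge\beta_0/2$ and $d_F(B,B^*)\le R$ are covered by $(CR/u)^{2d}$ brackets of size $u$.*

**Proof.** Partition the parameter space into cubes of side $u/(2K_0d)$. By (B2), each cube gives a bracket of size $u$. This proves (a), which is essentially PW's Lemma 6.1.

If $F(B\cap B^*)\ge\beta_0/2$, enlarge $B\cap B^*$ to $B$, and separately to $B^*$, one facet at a time. By (B4), $d_F(B,B^*)\ge\epsilon_0\|\theta(B)-\theta(B^*)\|_1$. Otherwise $d_F(B,B^*)\ge\beta_0/2$, and enlarging each box to $Q$ shows that both parameter vectors have $\ell_1$-norm at most $1/\epsilon_0$. This proves (b).

By (b), the cubes needed in (c) lie in an $\ell_1$-ball of radius $CR$. Its volume is $(2CR)^{2d}/(2d)!$. Dividing by the volume of one cube gives (c). □

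**Proposition 6.1** *Assume (B1), and let $H,M\ge1$. Let $\mathcal A$ be a class of sets of $F$-measure at most $v$. Suppose that for each $u\le v$ it is covered by $(ev/u)^H$ brackets of size $u$. Then*
$$E\sup_{A\in\mathcal A}\nu(A)\le C\Big(\sqrt{vH/n}+MH/n+M^{1-\gamma}\Big).$$

**Proof.** Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical law. Lemma 3.4.2 of van der Vaart and Wellner (1996) states that, for a class $\mathcal G$ with $Pg^2<\delta^2$ and $\|g\|_\infty\le M$,
$$E\sup_{\mathcal G}|(P_n-P)g|\le C\Big(\frac J{\sqrt n}+\frac{MJ^2}{\delta^2n}\Big),\qquad J=\int_0^\delta\sqrt{1+\log N_{[\,]}(t,\mathcal G,L_2(P))}\,dt .$$
Apply this to the functions $\mathbf 1_A(X)$ and $\min(Y^\pm,M)\mathbf 1_A(X)$, with $\delta^2=2K_0v$. A bracket of size $u$ gives an $L_2$-bracket of length at most $\sqrt{K_0u}$, so $J\le C\sqrt{vH}$. The truncated part of $Y$ contributes at most $2E(|Y|-M)_+\le2K_0M^{1-\gamma}$. □

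**Proposition 6.2** *Suppose that $E(|Y|^3\mid X)\le K_0$, $\alpha^3\ge\log n/n$, $d\alpha\le1$ and $w\le C\alpha$.*

*(a) Uniformly over all boxes $B$ and all families $(b_e)$ of slabs of $B$ of width at most $w$, with at most two slabs per coordinate,*
$$\sum_e\nu(b_e)^2=O_P(d\alpha^4).$$

*(b) Suppose also that $\alpha\ge d(\log n/n)^{1/2}$ and $\#\mathcal N\le n^{K_0}$. Then, uniformly over all boxes $B$, all slabs $b$ of $B$ of width at most $w$, and all $B^*\in\mathcal N$,*
$$\nu(b)\le O_P(1)\Big(\alpha^2+\alpha\sqrt{\alpha\,\|\theta(B)-\theta(B^*)\|_1/d}\Big).$$

**Proof.** It suffices to treat $I_n-I$, because $F_n-F$ is the case $Y=1$.

*Discretization.* By (B2), with probability tending to one no two observations are within $n^{-4}$ of each other in any coordinate. Each endpoint of a box or strip can then be moved to an adjacent multiple of $n^{-4}$ without changing the side on which any observation lies. This leaves $I_n$ unchanged and changes $I$ by $O(dn^{-4})$, which is negligible. So we may assume that the endpoints of $B$ and of the strips lie on this grid, and that widths are at most $C\alpha$. There are then at most $n^C$ strips and $n^{Cd}$ families of slabs.

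*Truncation.* Write $Y=U+V+T$, where
$$U=Y\mathbf 1\{|Y|\le\alpha^{-1/2}\},\qquad T=Y\mathbf 1\{|Y|>\alpha^{-1}\}.$$
If $0\le\xi\le a$, then $Ee^{\xi/a}\le\exp(2E\xi/a)$. Hence $P_n\xi\le2P\xi+ax/n$ with probability at least $1-e^{-x}$. Use this with $a=1/\alpha$ and $x=C\log n$, so that $ax/n\le C\alpha^2$. Note also that $E(|V|\mid X)\le K_0\alpha$ and $E(U^2\mid X)\le K_0$.

By (B2) and a union bound, with probability tending to one,
$$(P_n+P)(|V|\mathbf 1_s)\le C\alpha^2,\qquad (P_n+P)(U^2\mathbf 1_s)\le C\alpha,\qquad (P_n+P)(U^2\mathbf 1_{s\cap s'})\le C\alpha^2\tag{6.1}$$
for all the strips $s$, and all pairs $s,s'$ in different coordinates. Moreover $E|T|\le K_0\alpha^2$, so $(P_n+P)|T|=O_P(\alpha^2)$. Every slab lies in its strip, and therefore
$$\sup_b|(P_n-P)((V+T)\mathbf 1_b)|=O_P(\alpha^2).$$
This is small enough for both assertions, so only $U$ remains.

(a) For a family $(b_e)$ and a unit vector $v\in\mathbb R^{2d}$, put $\xi=U\sum_ev_e\mathbf 1_{b_e}$. Expanding the square and using (6.1) gives
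$$(P_n+P)\xi^2\le C\alpha\|v\|_2^2+C\alpha^2\|v\|_1^2\le C\alpha(1+d\alpha)\le C\alpha .\tag{6.2}$$

We now use the self-normalization argument of Bercu and Touati (2008). The inequality $e^{z-z^2/2}\le1+z+z^2/2$, valid for all real $z$, gives
$$E\exp(t\xi-t^2\xi^2/2)\le\exp(tP\xi+t^2P\xi^2/2).$$
Hence, for $t>0$, with probability at least $1-e^{-x}$,
$$(P_n-P)\xi\le\frac t2(P_n+P)\xi^2+\frac x{nt}.$$

Take $t=\sqrt d\,\alpha$ and $x=Cd\log n$. Take a union bound over all families, and over $v$ in a $\frac12$-net of the unit sphere with at most $5^{2d}$ points. By (6.2) and $\log n/n\le\alpha^3$, the right side is at most $C\sqrt d\,\alpha^2$. The Euclidean norm of a vector is at most twice its largest inner product with a point of the net. This proves (a).

(b) Let $b^*$ be the slab of $B^*$ in the same strip as $b$, and put $R=\|\theta(B)-\theta(B^*)\|_1$. By (B2), $F(b\,\triangle\,b^*)\le C\alpha R$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
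$$|(P_n-P)\xi|\le C\Big(\sqrt{xP\xi^2/n}+\|\xi\|_\infty\,x/n\Big).$$

There are at most $n^C$ functions $\xi=U\mathbf 1_{b^*}$. With $x=C\log n$, the bound for them is $C(\alpha^2+\alpha^{5/2})$.

There are at most $n^{Cd}$ functions $\xi=U(\mathbf 1_b-\mathbf 1_{b^*})$. For these take $x=Cd\log n$. The two lower limits on $\alpha$ give $x/n\le C\alpha^2/d$ and $x/n\le C\alpha^{5/2}$. The bound is therefore $C(\alpha\sqrt{\alpha R/d}+\alpha^2)$. Adding the two bounds proves (b). □

## References

[1] Azé, D. and Corvellec, J.-N. (2004) Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.* **10** 409–425.

[2] Bercu, B. and Touati, A. (2008) Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

[3] Davis, D. and Drusvyatskiy, D. (2018) Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.

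[4] Díaz-Pachón, D. A., Dazard, J.-E. and Rao, J. S. (2014) Unsupervised bump hunting using principal components. arXiv:1409.8630.

[5] Ekeland, I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47** 324–353.

[6] Foster, D. J., Sekhari, A. and Sridharan, K. (2018) Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

[7] Friedman, J. H. and Fisher, N. I. (1999) Bump hunting in high-dimensional data. *Statist. Comput.* **9** 123–143.

[8] Kim, J. and Pollard, D. (1990) Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[9] Mei, S., Bai, Y. and Montanari, A. (2018) The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

[10] Mukherjee, D., Banerjee, M. and Ritov, Y. (2021) Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* **49**. arXiv:1903.10063.

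[11] Pang, J.-S. (1997) Error bounds in mathematical programming. *Math. Program.* **79** 299–332.

[12] Polonik, W. (1997) Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69** 1–24.

[13] Polonik, W. and Wang, Z. (2010) PRIM analysis. *J. Multivariate Anal.* **101** 525–540. Numbering here follows the manuscript of July 31, 2009.

[14] Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2023) Optimal subgroup selection. *Ann. Statist.* **51**. arXiv:2109.01077.

[15] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation.* Springer, New York.

[16] van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes.* Springer, New York.
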